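# Sharp Accuracy Exponents for Parameter-Free Learning Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-free learning automaton (PFLA) of Ge, Li, Li and Ren stops once some action is optimal with posterior probability above $\eta=1-\delta$. Its $\epsilon$-optimality theorem gives no rate. The standard guarantee for the fastest best-arm identification algorithms is an error probability of at most $\delta$.

We prove that PFLA, with exact posterior probabilities, errs with probability $O\big((\delta/\log^{3/2}(1/\delta))^{\kappa}\big)$. Here $\kappa>1$ solves $(1-c_1)^{1/\kappa}+c_2^{1/\kappa}=1$, and $c_1>c_2$ are the two largest reward probabilities. The bound holds for every exploration strategy and cannot be improved in general. We also treat finitely many Monte Carlo replications and determine the convergence rate of PFLA. Finally, we construct an automaton with the asymptotically optimal convergence rate whose error is at most $\delta^{\kappa_*}$ in every environment, for an explicit $\kappa_*\ge\kappa$. No scheme with the optimal convergence rate has a larger exponent in any environment.

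## I. Introduction

A learning automaton (LA) looks for the best of finitely many actions by interacting with a random environment. It is judged by its *accuracy*, the probability of converging to the optimal action, and by its *convergence rate*, the number of interactions it needs.

Ge, Li, Li and Ren [1] proposed PFLA to avoid tuning the balance between the two. Their main theorem says that the estimated posterior probability of the optimal action exceeds $1-\varepsilon$ once the time, the number $N$ of Monte Carlo replications and the threshold $\eta$ are large enough. It quantifies neither measure. Work on best-arm identification has found the optimal convergence rate under the requirement that the error be at most $\delta$. We ask how small the error actually is, and how small it can be made at that rate.

With $L=\log(1/\delta)$, the contributions are as follows.

1. Posterior stopping has error $O((\delta L^{-3/2})^\kappa)$ under every exploration strategy. For two actions this order is attained. With $N$ replications and distinct reward probabilities, PFLA has error $O(\delta^\kappa+N^{-\kappa})$ (Theorem 1).
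2. With exact posterior probabilities, PFLA converges after $(T_P+o(1))L$ interactions almost surely, for an explicit $T_P$. The same holds in expectation if and only if the reward probabilities are distinct (Theorem 2).
3. We find the largest error exponent compatible with a prescribed convergence rate, and give one automaton that attains it in all environments at once. At the optimal rate, the guarantee $\delta$ improves to $\delta^{\kappa_*}$, and $\kappa_*$ is best possible (Theorem 3).

Section II reviews earlier work, and Section III defines the automata. Section IV contains the analysis. Section V evaluates $\kappa$ on benchmarks, and Section VI concludes.

## II. Related Works

A P-model *environment* is a vector $c\in(0,1)^r$, $r\ge2$, with a unique largest coordinate. Action $i$ is rewarded with probability $c_i$. When a single environment is discussed, we label it so that $c_1>c_2\ge\dots\ge c_r$. Throughout, $0<\delta\le1/4$. The positive constants $C,\gamma$ depend only on $c$ and may change from line to line.

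| Symbol | Explanation |
|---|---|
| $S_i(t)$ | selections of action $i$ in the first $t$ interactions |
| $x_i(t)$ | its reward frequency ($1/2$ if $S_i=0$) |
| $\Pi_t$ | law of independent $e_i\sim Beta(2+S_ix_i,\,1+S_i(1-x_i))$ |
| $p_i(t)$ | $\Pi_t(e_i>e_k\text{ for all }k\ne i)$ |
| $\tau$ | time of convergence |
| $\mathrm{Err}_c$ | probability of converging to a wrong action in $c$ |
| $h(x)$, $d(x,u)$ | binary entropy and relative entropy |
| $d^+(x,u)$, $d^-(x,u)$ | $d(x,u)\mathbf 1\{x>u\}$ and $d(x,u)\mathbf 1\{x<u\}$ |

### A. How fast can an automaton converge?

Using the change-of-measure inequality of [3], Garivier and Kaufmann [2] showed that error at most $\delta$ in all environments requires $(T_*(c)-o(1))L$ expected interactions. Their Track-and-Stop algorithm attains this bound. Degenne and Serré [9] determine the optimal rate in much more general models.

PFLA is a relative of the top-two rules of Russo [4], who also found their posterior convergence rates. Fixed-confidence analyses of such rules are given in [5]–[7]. Nguyen and Dam [8] give non-asymptotic bounds for Bernoulli rewards. These rules choose between the top two actions differently from PFLA.

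### B. How often is its assertion wrong?

The accuracy guarantee in [2] and [5]–[9] is $\mathrm{Err}_c\le\delta$. For posterior stopping, [5] obtains it with Gaussian rewards and an inflated, time-dependent threshold. The Bayesian formulation in [10] controls only the error averaged over a prior.

Error exponents of sequential tests without a choice of actions are classical [11]. In fixed-budget identification, Komiyama, Tsuchiya and Honda [12] use a functional of the same form as (3) below. We are not aware of an earlier determination of the error exponents available to optimal fixed-confidence schemes.

## III. Two Parameter-Free Learning Automata

### A. Self-Judgment by the Posterior

At each time, PFLA estimates $p_i$ by the fraction $\hat p_i$ of $N$ fresh draws from $\Pi_t$ in which $e_i$ is largest. If some $\hat p_i>1-\delta$, it converges to action $i$. Otherwise it takes the two actions with the largest estimates, the *top two*, and selects the one with the smaller $S_i$. Ties are broken at random.

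The case $N=\infty$ means $\hat p=p$. The pseudocode in [1] makes one more interaction after the decisive estimate, which affects none of our results.

### B. Evidence and Allocations

Define
$$Z(a,x;b,y)=\inf_{0<u<1}\{a\,d^+(x,u)+b\,d^-(y,u)\}.\tag{1}$$
This vanishes if $x\le y$ or $ab=0$. Otherwise the unique minimizer is the pooled mean $z=(ax+by)/(a+b)$, because
$$a\,d(x,u)+b\,d(y,u)=(a+b)h(z)-ah(x)-bh(y)+(a+b)d(z,u).\tag{2}$$
Thus $Z$ is continuous for $a,b\ge0$ and $x,y\in[0,1]$. It is concave and homogeneous of degree one in $(a,b)$. For $x>y$ it is strictly increasing in each of $a,b>0$.

Write $Z_{ik}=Z(S_i,x_i;S_k,x_k)$ and $J(x,y)=Z(1,x;1,y)$. The function $J$ is nonincreasing in $y$ and at most $2\log2$.

Let $\mathcal X$ be the set of $x\in[0,1]^r$ with a unique largest coordinate, and let $\ell=\ell(x)$ be its index. Call $\mu\in[0,\infty)^r$ *sufficient at* $x$ if $Z(\mu_\ell,x_\ell;\mu_k,x_k)\ge1$ for all $k\ne\ell$. An *allocation* is a continuous map $\nu$ on $\mathcal X$ such that each $\nu(x)$ is sufficient at $x$. Put
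$$T_\nu(c)=\sum_i\nu_i(c),\qquad \kappa_\nu(c)=\inf_{x\in\mathcal X:\ \ell(x)\ne\ell(c)}\ \sum_i\nu_i(x)\,d(x_i,c_i).\tag{3}$$

We use two allocations, and write $T_P,\kappa_P$ and $T_*,\kappa_*$ for their constants.

- Set $\nu^P_\ell(x)=1/J(x_\ell,\max_{k\ne\ell}x_k)$. For $k\ne\ell$, let $\nu^P_k(x)\in(0,\nu^P_\ell]$ solve $Z(\nu^P_\ell,x_\ell;\nu^P_k,x_k)=1$. The properties of $Z$ make $\nu^P$ well defined and continuous.
- Let $\nu^*(x)$ be the sufficient vector with the smallest sum. Then $T_*$ is the characteristic time of [2].

The next lemma is known in the interior of the cube [2]. We also need it on the boundary.

**Lemma 1.** *The vector $\nu^*(x)$ is unique and continuous on $\mathcal X$.*

*Proof.* The sufficient vectors form a nonempty closed convex set, so a minimizer exists. At a minimizer every constraint is tight, since otherwise some $\mu_k$ could be lowered.

If $\mu,\mu'$ are minimizers, so is their midpoint. The pooled mean of the pair $(\ell,k)$ at the midpoint must then minimize (1) for both $\mu$ and $\mu'$. Hence $\mu_k/\mu_\ell=\mu'_k/\mu'_\ell$ for all $k$, and equality of the sums gives $\mu=\mu'$.

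If $x^n\to x$, then for every $\varepsilon>0$ the vector $(1+\varepsilon)\nu^*(x)$ is eventually sufficient at $x^n$. So $\nu^*(x^n)$ is bounded, and each limit point is sufficient at $x$ with sum at most $T_*(x)$. Uniqueness gives continuity. ∎

### C. Self-Judgment by Quotas

The quota learning automaton (QLA) stops when every action has received its share of observations. The $\sqrt t$ forced exploration is borrowed from [2].

**Algorithm 1: QLA($\nu$).** For $t=0,1,2,\dots$:

1. Set $\beta_t=L+\sum_i\log(S_i+1)$.
2. Set $Q_i=\beta_t\nu_i(x(t))$ if $x(t)\in\mathcal X$, and $Q_i=\infty$ otherwise.
3. If $S_i\ge Q_i$ for all $i$, converge to action $\ell(x(t))$.
4. Otherwise, among the actions with $S_i<\max\{Q_i,\sqrt t\}$, select one with the smallest $S_i$.

The only input of QLA($\nu^*$) is $\delta$.

## IV. Performance Analysis

We generate the feedback from a table of independent Bernoulli variables. The $n$th selection of action $i$ reads entry $n$ of row $i$, and $\bar x_{i,n}$ is the mean of the first $n$ entries of that row. An exploration strategy may be randomized and may depend on $\delta$, but it sees only past feedback. We let PFLA's exploration continue after $\tau$, so that its path does not depend on $\delta$.

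Since $P(\bar x_{i,n}=y)\le e^{-nd(y,c_i)}$, a union bound gives, for $j\neq1$,
$$P\big(\exists\,a,b\le R:\ a\,d(\bar x_{1,a},c_1)+b\,d(\bar x_{j,b},c_j)\ge u\big)\le(R+1)^4e^{-u}.\tag{4}$$

### A. Preliminary Lemmas

Estimates of the following kind are standard; compare [5].

**Lemma 2.** *Let $n=S_i$, $x=x_i$, $u\in(0,1)$, $v\in(0,1]$ and $k\ne i$. Then*

*(a) $\Pi(e_i>u)\ge\frac{1-u}{n+1}e^{-nd^-(x,u)}$ and $\Pi(e_i<u)\ge\frac{u^2}{n+1}e^{-nd^+(x,u)}$;*

*(b) $\Pi(|e_i-x|\ge v)\le56\,e^{-2nv^2}$;*

*(c) $|\log\Pi(e_k>e_i)+Z_{ik}|\le8\log(S_i+S_k+2)$.*

*Proof.* Put $s=nx$. Represent $e_i$ as the $(s+2)$th smallest of $n+2$ independent uniform variables.

(a) Separating the last two uniforms gives
$$\Pi(e_i>u)\ge(1-u)P(\mathrm{Bin}(n,u)\le s),\qquad \Pi(e_i<u)\ge u^2P(\mathrm{Bin}(n,u)\ge s).$$
We have $P(\mathrm{Bin}(n,u)=s)=e^{-nd(x,u)}P(\mathrm{Bin}(n,x)=s)$, and the last factor is at least $1/(n+1)$. This settles the cases with $d^\pm>0$. The other cases follow by stochastic comparison with $\mathrm{Bin}(n,x)$.

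(b) If $e_i\ge x+v$, at most $s+1$ uniforms lie below $x+v$, while the expected number is at least $s+(n+2)v$. Hoeffding's inequality bounds this probability by $e^{4-2nv^2}$, a bound that is trivial when $(n+2)v<1$. If $e_i\le x-v$, at least $s$ of the first $n$ uniforms lie below $x-v$. This has probability at most $e^{-2nv^2}$.

(c) The density of $e_i$ at $\theta$ is at most $(S_i+2)^2e^{-S_id(x_i,\theta)}$. By (1), the joint density on $\{e_k>e_i\}$ is therefore at most $(n'+2)^4e^{-Z_{ik}}$, where $n'=S_i+S_k$.

For the lower bound assume $n'>0$. Let $z$ be the pooled frequency and $u=(n'z+1)/(n'+2)$. Then
$$S_id^+(x_i,u)+S_kd^-(x_k,u)\le Z_{ik}+n'd(z,u)\le Z_{ik}+2.$$
The first inequality follows from (2) if $Z_{ik}>0$, and from the monotonicity of $d^\pm$ otherwise. The second holds because $z/u$ and $(1-z)/(1-u)$ are at most $1+2/n'$. Now (a) gives $\Pi(e_k>u>e_i)\ge e^{-2}(n'+2)^{-5}e^{-Z_{ik}}$, which suffices. ∎

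For $j\ne1$ define $\kappa_j$ and $m_j$ by
$$(1-c_1)^{1/\kappa_j}+c_j^{1/\kappa_j}=1,\qquad m_j=c_j^{1/\kappa_j}.\tag{5}$$
The left side of the equation increases from $1-c_1+c_j<1$ to $2$ on $[1,\infty)$. So there is a unique root $\kappa_j>1$, and $c_j<m_j<c_1$. Put $\kappa=\kappa_2=\min_j\kappa_j$.

The next lemma shows that each unit of misleading evidence costs at least $\kappa_j$ units of relative entropy.

**Lemma 3.** *For $a,b\ge0$ and $x,y\in[0,1]$,*
$$a\,d(x,c_1)+b\,d(y,c_j)\ge\kappa_j\,Z(b,y;a,x).$$
*If $Z>0$, equality requires $x=0$, $y=1$ and $b/(a+b)=m_j$. In particular, $\kappa_\nu(c)\ge\kappa>1$ for every allocation $\nu$.*

*Proof.* Let $c_j<u<1$ and $\lambda=\log c_j/\log u>1$. The function $g(y)=d(y,c_j)-\lambda d(y,u)$ satisfies $g(u)>0$, $g(1)=0$ and $g''(y)=(1-\lambda)/(y(1-y))<0$. Hence $g>0$ on $[u,1)$. This and its mirror image give, for $c_j<u<c_1$,
$$d(y,c_j)\ge\frac{\log c_j}{\log u}\,d^+(y,u),\qquad d(x,c_1)\ge\frac{\log(1-c_1)}{\log(1-u)}\,d^-(x,u).\tag{6}$$
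At $u=m_j$ both ratios equal $\kappa_j$, and (1) yields the inequality.

In the equality case $m_j$ minimizes (1), so it is the pooled mean and $x<m_j<y$. Strictness in (6) then forces $x=0$ and $y=1$. For the last claim, take $j=\ell(x)$ in (3). ∎

Inequality (6) is a large-deviation counterpart of the bound $P_{u^\lambda}(A)\le P_u(A)^\lambda$ for increasing events [13].

**Lemma 4.** *For every exploration strategy and every $j\ne1$,*
$$P\big(\exists t:\ \Pi_t(e_1>e_j)<\delta\big)\le C(\delta L^{-3/2})^{\kappa_j}.$$

*Proof.* It suffices to treat small $\delta$. Write $m=m_j$. Let $\sigma$ be the first time at which $q=\Pi_t(e_1>e_j)<\delta$. On $\{\sigma<\infty\}$, let $a,b,x,y$ be the values of $S_1,S_j,x_1,x_j$ at time $\sigma$.

*Step 1: large counts.* Fix $\xi>0$ with $c_j+3\xi<m<c_1-3\xi$, and let $R=\lceil AL\rceil$. For a large constant $A$, Hoeffding's inequality gives $|\bar x_{i,n}-c_i|\le\xi$ for all $n>R$ and $i\in\{1,j\}$, outside an event of probability $O(\delta^{\kappa_j+1})$. Discard that event.

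By Lemma 2(b), $a>R$ implies $\Pi(e_1>m+\xi)\ge1/2$, and $b>R$ implies $\Pi(e_j<m-\xi)\ge1/2$. Both cannot hold, since $q<1/4$.

If $a>R\ge b$, then $\Pi(e_j<m+\xi)<2\delta$. Lemma 2(a) and (6) give
$$b\,d(y,c_j)\ge\kappa'(L-O(\log L)),\qquad\kappa'=\frac{\log c_j}{\log(m+\xi)}>\kappa_j.$$
By (4) this has probability at most $\delta^{\kappa'}L^{O(1)}$, which is negligible. The case $b>R\ge a$ is symmetric.

*Step 2: localization.* Now let $a,b\le R$. Lemma 2(c) gives $Z(b,y;a,x)\ge L-O(\log L)$. By Lemma 3, the conditions
$$Z(b',y';a',x')\ge1,\qquad a'd(x',c_1)+b'd(y',c_j)\le\kappa_j$$
force $(a',b',x',y')=\big(\frac{1-m}{h(m)},\frac m{h(m)},0,1\big)$.

The point $(a/L,b/L,x,y)$ lies in a fixed compact set. Put $\rho=\min\{m,1-m\}/(2h(m))$. By compactness, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for small $\delta$, either $a\,d(x,c_1)+b\,d(y,c_j)\ge(\kappa_j+\varepsilon')L$, or
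$$\rho L\le a,b\le R,\qquad k:=ax\le\varepsilon L,\qquad l:=b(1-y)\le\varepsilon L.\tag{7}$$
The first alternative is negligible by (4).

*Step 3: the remaining paths.* Let $E_{k,l}$ be the event that (7) holds with given integers $k,l$. The constants $B_1,B_2,B_3$ below do not depend on $\varepsilon,k,l$ or $\delta$.

Represent $e_1$ and $e_j$ by groups of $a+2$ and $b+2$ uniforms. If exactly $k+1$ of the $k+b-l+3$ smallest uniforms belong to the first group, then $e_1>e_j$. Hence
$$q\ge\binom{a+2}{k+1}\binom{b+2}{l}\Big/\binom{a+b+4}{k+b-l+3}.\tag{8}$$
This is one term of Altham's hypergeometric formula [14].

Put $w_k=(L/(k+1))^k$. Apply $\binom ns\ge(n/s)^s$ in the numerator and $\binom ns m^s(1-m)^{n-s}\le Cn^{-1/2}$ in the denominator. On $E_{k,l}$ this gives
$$\delta>q\ge B_1^{-(k+l+1)}L^{3/2}\,w_kw_l\,(1-m)^am^b.\tag{9}$$

Let $P'$ be the law of the same strategy when $c_1$ is replaced by $\theta=(k+1)/(4R)$ and $c_j$ by $1-(l+1)/(4R)$. Since $k\le R$, we have $\theta\le1/2$, and so
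$$\theta^{-k}(1-\theta)^{-(a-k)}\le(4R/L)^k\,w_k\,e^{(k+1)/2}.$$
The same holds for action $j$ with $l$ in place of $k$. On $E_{k,l}$, the likelihood ratio of the history up to $\sigma$ therefore satisfies
$$\frac{dP}{dP'}\le B_2^{k+l+1}\,w_kw_l\,(1-c_1)^ac_j^b.$$
By (5), $(1-c_1)^ac_j^b=\big((1-m)^am^b\big)^{\kappa_j}$. Inserting (9) and integrating against $P'$ gives
$$P(E_{k,l})\le B_3^{k+l+1}(w_kw_l)^{1-\kappa_j}(\delta L^{-3/2})^{\kappa_j}.$$
For $k\le\varepsilon L$ and $L\ge1/\varepsilon$ we have $w_k\ge(2\varepsilon)^{-k}$. Choose $\varepsilon$ with $B_3(2\varepsilon)^{\kappa_j-1}\le1/2$. The sum over $k,l\le\varepsilon L$ is then at most $4B_3(\delta L^{-3/2})^{\kappa_j}$. ∎

We turn to the exploration strategy of PFLA. For $M\ge1$, let $t_M\le rM$ be the last time at which $\max_iS_i=M$. Put
$$g_M=\min_{i\ne k}|\bar x_{i,M}-\bar x_{k,M}|,\qquad\varphi_M=112\,e^{-Mg_M^2/2}.$$

**Lemma 5.** *Let $N\le\infty$ and $c\in(0,1)^r$, with any ties allowed.*

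*(a) At time $t_M$, both of the top two actions have $S_i=M$, and one of them has $p_i\le\varphi_M$.*

*(b) Almost surely $\liminf_M\varphi_M=0$. If the $c_i$ are distinct, then $P(\varphi_M>112e^{-\gamma M})\le Ce^{-\gamma M}$.*

*(c) There are $v\in(0,1)$ and an almost surely positive function $W$ of the table such that $p_k(t)\ge Wv^{S_k(t)}$ for all $k$ and $t$.*

*Proof.* (a) The action selected at time $t_M$ has count $M$, and its partner has at least that count. Their frequencies differ by at least $g_M$. Apply Lemma 2(b) to both with $v=g_M/2$.

(b) For every $K$, the central limit theorem gives $\liminf_MP(\sqrt Mg_M>K)>0$. So the tail event $\{\limsup_M\sqrt Mg_M\ge K\}$ has positive probability, and hence probability one. The second claim is Hoeffding's inequality.

(c) Fix $u\in(\max_ic_i,1)$. Then $p_k\ge\Pi(e_k>u)\prod_{i\ne k}\Pi(e_i<u)$, and $\Pi(e_k>u)\ge(1-u)^{S_k+2}$. As a function of the number of entries read from row $i$, $\Pi(e_i<u)$ is positive and tends to one almost surely. Its infimum is therefore positive. ∎

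### B. The Accuracy of PFLA

**Theorem 1.** *In every environment PFLA converges almost surely, and the following hold.*

*(a) If $N=\infty$, then $\mathrm{Err}_c\le C(\delta L^{-3/2})^\kappa$. The same bound holds with any other exploration strategy.*

*(b) If $r=2$ and $N=\infty$, some exploration strategy has $\mathrm{Err}_c\asymp(\delta L^{-3/2})^\kappa$. If also $c_1+c_2=1$, so does PFLA itself.*

*(c) If $N<\infty$, then $\mathrm{Err}_c\le C\delta^\kappa+\omega_N$, where $\omega_N\to0$ and $\omega_N$ does not depend on $\delta$. If the $c_i$ are distinct, one may take $\omega_N=CN^{-\kappa}$.*

*Proof.* For $N=\infty$, Lemma 5(a) gives
$$1-\max_ip_i(t_M)\le(r-1)\varphi_M,\tag{10}$$
so $\tau<\infty$ by Lemma 5(b). For $N<\infty$, all draws agree with probability at least $r^{-N}$ at each step, so again $\tau<\infty$.

(a) Convergence to $j\ne1$ implies $\Pi_\tau(e_1>e_j)\le1-p_j<\delta$. Sum Lemma 4 over $j$.

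(b) Let $m=m_2$, and select actions independently of the feedback so that $|S_2(t)-mt|\le1$. PFLA does this when $c_1+c_2=1$, since then $m=1/2$.

Consider the path on which action 1 is always penalized and action 2 is always rewarded. On it $p_1\le1/2$, and (8) is an equality with $k=l=0$. Stirling's formula gives
$$p_1(t)\asymp t^{3/2}(1-m)^{S_1}m^{S_2}\asymp t^{3/2}e^{-th(m)}.$$
The scheme thus converges wrongly at a time $t\asymp L$ with $p_1(t)\asymp\delta$. Given the selections, this path has probability $((1-m)^{S_1}m^{S_2})^\kappa\asymp(\delta L^{-3/2})^\kappa$.

(c) We may assume that $\delta$ is small and $N$ is large. Put $\delta'=2\delta+8(\kappa+2)(\log N)/N$. At a time with $p_j\le1-\delta'$, Chernoff's bound shows that $\hat p_j>1-\delta$ has conditional probability at most $e^{-N\delta'/8}\le N^{-\kappa-2}$. By Lemma 4 at level $\delta'$, a wrong convergence by time $N$ has probability at most
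$$C\big(\delta'\log^{-3/2}(1/\delta')\big)^\kappa+r(N+1)N^{-\kappa-2}\le C(\delta^\kappa+N^{-\kappa}).$$
It remains to bound errors after time $N$.

*Distinct $c_i$.* Let $M=\lfloor N/r\rfloor$. If $\tau>N$, both of the top two actions have $\hat p_i>0$ at time $t_M$, although one has $p_i\le\varphi_M$. The probability that, at some time $t\le N$, an action with $p_i\le112e^{-\gamma M}$ has $\hat p_i>0$ is at most $112\,rN(N+1)e^{-\gamma M}$. With Lemma 5(b), this shows that $P(\tau>N)$ decays exponentially in $N$.

*General $c$.* By Hoeffding's inequality, with probability tending to one all estimates up to time $N$ are within $N^{-1/3}$ of their targets. Then, for each $M\le N/r$, every action $k$ has either $S_k(t_M)=M$ or $Wv^{S_k(t_M)}\le\varphi_M+2N^{-1/3}$. For each $n$, almost every table has an $M\ge n$ with $\varphi_M<Wv^n/2$. Hence $\min_kS_k(N)\to\infty$ in probability. The strong law and Lemma 2(b) now give
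$$P\big(p_1(t)\ge2/3\text{ for all }t\ge N\big)\to1,$$
and this probability does not depend on $\delta$.

At a time with $p_1\ge2/3$, exchange the multinomial counts of actions $1$ and $j$. Since $\eta\ge3/4$, this shows that, conditionally on the past,
$$P(\hat p_j>\eta)\le(p_j/p_1)^{N/2}P(\hat p_1>\eta)\le2^{-N/2}P(\hat p_1>\eta).$$
Multiply by $\mathbf 1\{\tau\ge t\}$, take expectations, and sum over $t$ and $j$. A wrong convergence at such a time has probability at most $r2^{-N/2}$. ∎

**Remark 1.** The constants cannot be uniform in $c$. If all $c_i$ are equal, PFLA still converges almost surely, and some action is output with probability at most $1/r$. Make that action slightly better than the rest. Finite-horizon probabilities are continuous in $c$, so for fixed $\eta$ and $N$ the worst-case accuracy is at most $1/r$. The approximate lower bound $\eta$ in [1] therefore fails in some environments. Theorem 3 shows that QLA satisfies it in all of them.

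### C. The Convergence Rate of PFLA

The balancing argument below follows the idea of [4], adapted to PFLA's selection rule.

**Theorem 2.** *Let $N=\infty$. In every environment, almost surely,*
$$\lim_{t\to\infty}\frac{\log(1-p_1(t))}{t}=-\frac1{T_P(c)},\qquad\lim_{\delta\to0}\frac{S_i(\tau)}L=\nu_i^P(c).$$
*If the $c_i$ are distinct, the second limit also holds in expectation, so $E\tau\sim T_P(c)L$. Otherwise $E\tau=\infty$ for all small $\delta$.*

*Proof.* At time $t_M$, every action $k$ outside the top two has $Wv^{S_k}\le p_k\le\varphi_M$. By Lemma 5, all counts tend to infinity. Hence $x(t)\to c$ and $p_1\to1$.

For large $t$ the top two are action 1 and a runner-up $b$, and
$$\max_{k\ne1}\Pi(e_k>e_1)\le1-p_1\le(r-1)p_b\le(r-1)\Pi(e_b>e_1).$$
Lemma 2(c) turns this into
$$-\log(1-p_1)=\min_{k\ne1}Z_{1k}+O(\log t)=Z_{1b}+O(\log t).\tag{11}$$

Let $M=\max_iS_i(t)$, so that $M\le t\le rM$. Lemma 5(a) at time $t_{M-1}$ gives $S_1(t)\ge M-1$. Therefore $Z_{1k}=Mf_k(S_k/M)+o(M)$, where $f_k(s)=Z(1,c_1;s,c_k)$. Put $J_0=f_2(1)\le f_k(1)$ and $\rho_k=f_k^{-1}(J_0)=J_0\nu^P_k(c)$.

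At time $t_M$ we have $S_b=M$, so (11) gives $Z_{1k}\ge(J_0-o(1))M$ for all $k\ne1$. Thus $S_k(t_M)\ge(\rho_k-o(1))M$.

Whenever an action $k\ne1$ is selected at a late time, it is the runner-up. Then $Z_{1k}\le Z_{12}+O(\log t)\le(J_0+o(1))M$, so $S_k\le(\rho_k+o(1))M$ at that time.

Counts are nondecreasing, so $S_k/M\to\rho_k$. Hence $t/M\to J_0T_P$ and $-\log(1-p_1)/M\to J_0$, which proves the first limit. As $\delta\to0$ we have $\tau\to\infty$, and $L$ lies between the values of $-\log(1-p_1)$ at times $\tau-1$ and $\tau$. This proves the second.

For distinct $c_i$, (10) and Lemma 5(b) give
$$P(\tau>rM)\le Ce^{-\gamma M}\qquad\text{for }M\ge CL.\tag{12}$$
So $\tau/L$ is uniformly integrable. Ties are treated in the Appendix. ∎

### D. The Best Accuracy at a Given Convergence Rate

We use [3, Lemma 1]. For two environments $x,c$, an almost surely finite stopping time $\tau$, and an event $E$ determined at time $\tau$, it states that $\sum_iE_x[S_i(\tau)]\,d(x_i,c_i)\ge d(P_x(E),P_c(E))$.

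If $\ell(x)\ne\ell(c)$, take $E$ to be convergence to $\ell(x)$. Since $d(p,q)\ge p\log(1/q)-\log2$, we get
$$\sum_iE_x[S_i(\tau)]\,d(x_i,c_i)\ge(1-\mathrm{Err}_x)\log\frac1{\mathrm{Err}_c}-\log2.\tag{13}$$

A *family* consists of schemes indexed by $\delta$ that converge almost surely in every environment. It is *rate-optimal* if, in every environment, $\mathrm{Err}_c\le\delta^{1-o(1)}$ and $\limsup_{\delta\to0}E_c\tau/L\le T_*(c)$. Track-and-Stop is an example. We can now state the main result.

**Theorem 3.** *Let $\nu$ be an allocation.*

*(a) In every environment and for every $\delta$, QLA($\nu$) converges almost surely and*
$$\mathrm{Err}_c\le\delta^{\kappa_\nu(c)}.$$
*Moreover, $\limsup_{\delta\to0}E_cS_i(\tau)/L\le\nu_i(c)$ for all $i$.*

*(b) Suppose a family has $\mathrm{Err}_x\to0$ and $\limsup E_xS_i(\tau)/L\le\nu_i(x)$ for all $i$, in every environment $x$ with distinct coordinates. Then $\mathrm{Err}_c\ge\delta^{\kappa_\nu(c)+o(1)}$ in every environment $c$.*

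*(c) QLA($\nu^*$) is rate-optimal and has $\mathrm{Err}_c\le\delta^{\kappa_*(c)}$, where $\kappa_*(c)\ge\kappa>1$. Every rate-optimal family has $\mathrm{Err}_c\ge\delta^{\kappa_*(c)+o(1)}$ in every environment.*

*Proof.* (a) As in [2] and [6], we use a mixture martingale. With $s_i=S_ix_i$, the process
$$\Lambda_t=\prod_i\frac{\int_0^1\theta^{s_i}(1-\theta)^{S_i-s_i}\,d\theta}{c_i^{s_i}(1-c_i)^{S_i-s_i}}$$
is a nonnegative martingale with $\Lambda_0=1$. Each integral equals $1/\big((S_i+1)\binom{S_i}{s_i}\big)\ge e^{-S_ih(x_i)}/(S_i+1)$. Hence
$$\log\Lambda_t\ge\sum_iS_i\,d(x_i,c_i)-\sum_i\log(S_i+1).\tag{14}$$
At a wrong convergence all quotas are met, so by (3) the first sum is at least $\kappa_\nu\beta_\tau$. Since $\kappa_\nu\ge1$, we get $\log\Lambda_\tau\ge\kappa_\nu L$. Ville's maximal inequality gives the error bound.

We next claim that $\min_iS_i(t)\ge\sqrt{t/2}$ for $t_0\le t\le\tau$, where $t_0$ depends only on $r$. If this fails at $t$, then at each time in $[t/2,t)$ step 4 selects an action with count below $\sqrt{t/2}$. There are at most $r(\sqrt{t/2}+1)$ such selections, which is too few for large $t$.

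Fix $\varepsilon>0$. Choose a box around $c$, contained in $\mathcal X$, on which $\nu_i\le\nu_i(c)+\varepsilon$ for all $i$. Let $n_0$ be the first index from which the running mean of each row stays in its side of the box. By Hoeffding's inequality $n_0$ has an exponential tail. So $U=t_0+2n_0^2$ has finite mean, and it does not depend on $\delta$.

From time $U$ until $\tau$, the vector $x(t)$ is in the box. Step 4 then gives, for all finite $t\le\tau$,
$$S_i(t)\le U+1+\sqrt t+(\nu_i(c)+\varepsilon)\big(L+r\log(t+1)\big).$$
Summing over $i$ yields $\tau\le C'(U+L)$, with $C'$ independent of $\delta$. Substituting this back gives $E_cS_i(\tau)\le(\nu_i(c)+\varepsilon)L+O(\sqrt L)$. Let $\varepsilon\to0$.

(b) For every environment $x$ with distinct coordinates and $\ell(x)\ne\ell(c)$, (13) gives
$$\limsup_{\delta\to0}\frac{\log(1/\mathrm{Err}_c)}L\le\sum_i\nu_i(x)\,d(x_i,c_i).$$
Such $x$ are dense in the set in (3), and the right side is continuous in $x$. Take the infimum.

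(c) The first sentence follows from (a) and Lemma 3. Now take a rate-optimal family and an environment $x$, and let $\mu$ be a limit point of $E_xS(\tau)/L$. By (13), $\sum_i\mu_id(x_i,c_i)\ge1$ for every environment $c$ with $\ell(c)\ne\ell=\ell(x)$.

Fix $k\ne\ell$ and $u\in(0,1)$. Let $c_k,c_\ell\to u$ with $c_k>c_\ell$, and let the other coordinates tend to those of $x$. We obtain $\mu_\ell d(x_\ell,u)+\mu_kd(x_k,u)\ge1$. So $\mu$ is sufficient at $x$.

Its sum is at most $T_*(x)$, and Lemma 1 gives $\mu=\nu^*(x)$. Hence (b) applies with $\nu=\nu^*$. ∎

**Corollary 1.** *PFLA with $N=\infty$ satisfies $\delta^{\kappa_P+o(1)}\le\mathrm{Err}_c\le C\delta^\kappa$. For $r=2$,*
$$\mathrm{Err}_c=\delta^{\kappa_P+o(1)},\qquad\kappa_P=\inf_{0\le x<y\le1}\frac{d(x,c_1)+d(y,c_2)}{J(y,x)}.$$
*For every $r\ge2$ there are environments in which $\mathrm{Err}_c=\delta^{\kappa+o(1)}$.*

*Proof.* The two bounds follow from Theorems 1, 2 and 3(b).

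Let $r=2$. By (12), $P(\tau>AL)=O(\delta^{\kappa_P})$ for a large constant $A$. The two counts differ by at most one; call the smaller one $s$. At a wrong convergence with $\tau\le AL$, Lemma 2(c) gives
$$sJ(x_2,x_1)\ge Z_{21}-2\log2\ge L-O(\log L).$$
Hence $\sum_iS_id(x_i,c_i)\ge\kappa_PL-O(\log L)$, and (4) gives the matching upper bound.

For $r=2$, the last claim is Theorem 1(b). For $r\ge3$, fix $m\in(1/2,1)$. Since
$$J(1,m)\le\log(1/m)<h(m)/m<J(1,0),$$
some $c_3\in(0,m)$ has $J(1,c_3)=h(m)/m$. Choose $\kappa>1$ with $m^\kappa>c_3$. Put $c_1=1-(1-m)^\kappa$ and $c_2=m^\kappa$, and take any remaining $c_i$ below $c_3$.

At $x=(0,1,c_3,\dots,c_r)$ we have $\nu_2^P=m/h(m)$ and $\nu_1^P=(1-m)/h(m)$. The sum in (3) then equals $\kappa$, so $\kappa_P=\kappa$. ∎

**Remark 2.** Lemma 3 also improves the guarantees of existing algorithms. Those of [6] and [8] converge to $j$ only if $\min_{k\ne j}Z_{jk}\ge\log((r-1)/\delta)+2\log(1+t/2)$. Apply (14) to actions $1$ and $j$ alone, and use $(S_1+1)(S_j+1)\le(1+t/2)^2$. In P-model environments their error is then at most $\sum_{j\ne1}(\delta/(r-1))^{\kappa_j}\le\delta^\kappa$.

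## V. Numerical Results

The table evaluates (5) on the nine benchmark environments of [1], with $\delta=0.01$. The second row, rounded down, is a guaranteed accuracy for QLA. The last row is the simulated accuracy of PFLA reported in [1].

| | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | $E_6$ | $E_7$ | $E_8$ | $E_9$ |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 1.70 | 1.57 | 1.38 | 1.57 | 1.24 | 1.15 | 1.07 | 1.33 | 1.17 |
| $1-\delta^\kappa$ | .9996 | .9992 | .9982 | .9992 | .9966 | .9950 | .9928 | .9978 | .9954 |
| PFLA [1] | .999 | .999 | .998 | .999 | .997 | .999 | .996 | .999 | .997 |

For PFLA the comparison is only indicative, because the constants in Theorem 1 are not evaluated. No new simulations were run. The rate-optimality of QLA is asymptotic, and we do not claim that it is faster than PFLA at $\delta=0.01$.

## VI. Conclusion

We have strengthened the $\epsilon$-optimality of PFLA to an error bound with an explicit exponent larger than one, together with an exact convergence rate. We have also shown that $\kappa_*(c)$ is the largest error exponent of any rate-optimal scheme, and that one automaton attains it in all environments. For $r\ge3$, the exponent of the unmodified PFLA is in general only confined to $[\kappa,\kappa_P]$. Its exact value remains open.

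## Appendix: Tied Suboptimal Actions

We prove the last claim of Theorem 2. The mechanism is the infinite mean exit time of a random walk from a square-root boundary [15], [16]. Suppose $c_i=c_k=y$ for two suboptimal actions. Put $X_n=n(\bar x_{i,n}-\bar x_{k,n})$ and $s^2=2y(1-y)$.

*An initial history.* First run the exploration with reward probability $y$ for actions $i,k$ and $y/2$ for all others. By Lemma 5 all counts tend to infinity, so $p_i+p_k\to1$.

Chebyshev's association inequality and Lemma 2(c) give $p_i\ge\prod_{j\ne i}\Pi(e_i>e_j)=e^{-o(t)}$, and likewise for $p_k$. For large $M$, the leading action at time $t_M$ is $i$ or $k$ and has count $M$. Any action $j\notin\{i,k\}$ with count $M$ then has $p_j\le Ce^{-\gamma M}$. Hence the top two at time $t_M$ are $i$ and $k$.

The walk $X$ is recurrent. So for arbitrarily large $M_0$ there is a finite history after which:

- $S_i=S_k=M_0$ and $X_{M_0}=0$;
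- both frequencies are within $M_0^{-1/4}/2$ of $y$;
- $\Pi(\max_{j\ne i,k}e_j>3y/4)<0.001$.

This history also has positive probability in the environment $c$. For small $\delta$, PFLA does not converge during it. Condition on it.

*A long continuation.* Let $\zeta$ be the first $n>M_0$ at which $|X_n|>2s\sqrt n$, or one of the two running means differs from $y$ by more than $n^{-1/4}$.

Suppose both counts lie in $\{n,n+1\}$ with $M_0\le n<\zeta$. For large $M_0$, asymptotic normality of the beta law gives $0.02<\Pi(e_i>e_k)<0.98$, since $\Phi(-2)>0.022$. Lemma 2(b) gives $\Pi(\min\{e_i,e_k\}<3y/4)<0.001$. Thus $p_i,p_k\in(0.018,0.98)$, and all other $p_j$ are below $0.002$. By induction, for $\delta<0.02$ PFLA keeps selecting these two actions without converging. So $\tau\ge\zeta$.

By Hoeffding's inequality, exits caused by a running mean contribute at most $\sum_{n>M_0}4ne^{-\sqrt n/2}\le1$ to $E\zeta$, for large $M_0$. If $E\zeta$ were finite, Wald's second identity would give
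$$s^2(E\zeta-M_0)=EX_\zeta^2\ge4s^2(E\zeta-1).$$
This is impossible for $M_0\ge4$. Hence $E\tau=\infty$. ∎

## References

[1] H. Ge, S. Li, J. Li and X. Ren, "A parameter-free learning automaton scheme," arXiv:1711.10111, 2017.

[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," COLT, 2016.

[3] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] D. Russo, "Simple Bayesian algorithms for best-arm identification," *Oper. Res.*, vol. 68, 2020.

[5] X. Shang, R. de Heide, E. Kaufmann, P. Ménard and M. Valko, "Fixed-confidence guarantees for Bayesian best-arm identification," AISTATS, 2020.

[6] M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann, "Top two algorithms revisited," NeurIPS, 2022.

[7] A. Bandyopadhyay, S. Juneja and S. Agrawal, "Optimal top-two method for best arm identification and fluid analysis," arXiv:2403.09123, 2024.

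[8] N. Nguyen and T. Dam, "Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits," arXiv:2610.01951, 2026.

[9] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[10] A. Russo and A. Pacchiano, "The shape of sample complexity in Bayesian best-arm identification," arXiv:2612.24843, 2026.

[11] R. H. Berk, "Asymptotic efficiencies of sequential tests," *Ann. Statist.*, vol. 4, 1976.

[12] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646, 2022.

[13] G. Grimmett, *Percolation*, 2nd ed., Springer, 1999, ch. 2.

[14] P. M. E. Altham, "Exact Bayesian analysis of a 2×2 contingency table, and Fisher's 'exact' significance test," *J. Roy. Statist. Soc. B*, vol. 31, 1969.

[15] D. Blackwell and D. Freedman, "A remark on the coin tossing game," *Ann. Math. Statist.*, vol. 35, 1964.

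[16] Y. S. Chow, H. Robbins and H. Teicher, "Moments of randomly stopped sums," *Ann. Math. Statist.*, vol. 36, 1965.
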